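\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\scl}{\mathrm{sc}}
\DeclareMathOperator{\Tr}{Tr}

\title{Operator limit of Wigner matrices without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banerjee showed that Wigner matrices with light-tailed entries converge to an operator $\mathcal W$ on an extension of $L^2[0,1]$ built from Brownian sheets. We prove a limit theorem of this kind for the unitary group $e^{\ii tW_n}$ with no moment assumption. The matrix is Hermitian with independent entries. We require that the $n$-fold convolution powers of the off-diagonal laws are tight, and that these powers and the diagonal laws converge at almost every macroscopic position. The limiting operator can be unbounded, but the sheets are always Gaussian. For real i.i.d.\ entries with vanishing diagonal we determine all possible limits, and show that Banerjee's limit occurs exactly when the row sums are asymptotically standard normal. For real i.i.d.\ entries $x_{ij}/\sqrt n$, with $x_{ij}$ centered and of variance one, we show that the first $L\ge2$ powers converge if and only if $\PP(|x_{12}|>r)=o(r^{-4L/(L+1)})$.
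\end{abstract}

\maketitle

\section{Introduction}
The semicircular law describes the eigenvalues of a large Wigner matrix $W_n=(x_{ij}/\sqrt n)$. Banerjee \cite{Ban} proposed a limit for the matrix itself. He lets $W_n$ act on step functions on $[0,1]$, and constructs an operator $\mathcal W$ on a Hilbert space $\mathcal H\supset L^2[0,1]$ with
\begin{equation}\label{eq:ban}
\mathcal W^l\,\I_{(0,y]}=\beta_l\,\I_{(0,y]}+\frac{d\Gamma_l(\cdot,y)}{\sqrt{dx}} .
\end{equation}
Here $\beta_l$ is a moment of the semicircular law and $\Gamma_l$ is a combination of symmetrized Brownian sheets. His main theorem states that $W_n$ converges to $\mathcal W$ if $\E|x_{ij}|^d\le (C_1d)^{C_2d}$ for every $d$.

In this article we show that a limit of this form exists without moments, symmetry or identical distribution of the entries. We pass from powers to the unitary group, and assume only the classical conditions under which sums of $n$ copies of an entry have a limit law (Definition \ref{def:profile}). Theorem \ref{thm:main} then gives a self-adjoint operator $\mathcal A$ with
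\[
e^{\ii t\mathcal A}\,\I_{(0,y]}=Q_t\I_{(0,y]}+\frac{dZ_t(\cdot,y)}{\sqrt{dx}},
\]
where $Q_t$ is a deterministic operator on $L^2[0,1]$. The sheet $Z_t$ is the limit in law, in the uniform topology, of the centered and normalized partial sums of the entries of $e^{\ii tW_n}$. It is Gaussian even for Cauchy entries and for sparse random graphs. Two further theorems show, for real i.i.d.\ entries, that the hypotheses are the right ones. Theorem \ref{thm:iid} finds all possible limits and the exact domain of attraction of $\mathcal W$. Theorem \ref{thm:powers} finds, for centered entries of variance one, the exact tail condition for each power. In particular, for such entries the conclusion of Banerjee's theorem holds if and only if $\PP(|x_{12}|>r)=o(r^{-4})$.

We now compare with earlier work. Gaussian fluctuations of bilinear forms $\langle u,f(W_n)v\rangle$ are known from \cite{BP,RS,CES}. Those papers allow more general $u,v,f$ than we do, but assume at least four moments. For heavy tails, the limiting eigenvalue distribution was found in \cite{BAG,BCC}, and Jung \cite{Jung} treated general i.i.d.\ entries with infinitely divisible limits. The fluctuation results closest to ours are those of Benaych-Georges, Guionnet and Male \cite{BGM} for traces, and of Benaych-Georges and Guionnet \cite{BG} for partial sums of diagonal resolvent entries. Their resolvent theorems concern i.i.d.\ entries and assume integral representations for the limiting exponent of the squared entries. The operator limit needs sums over all the off-diagonal entries as well, and these depend on the signs of the entries of $W_n$. We know of no earlier central limit theorem for such sums without moments. When all moments exist, tree expansions for polynomial observables appear in \cite{Zak,Male,BGM}. Chin \cite{Chin} related the semicircular law to Gaussian convergence of row sums under variance hypotheses, which is a precursor of Theorem \ref{thm:iid}(c). Operator limits at the spectral edge, in tridiagonal coordinates, are a different problem; see \cite{RRV} and, for Wigner matrices, \cite{Kwak}.

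The main step is a bound on cumulants. A joint cumulant of entries of $e^{\ii tW_n}$ which involves $s$ distinct indices is $O(n^{1-s})$. We start from the linked cluster expansion of statistical mechanics (see \cite{MM}), which writes the cumulant as a sum over connected graphs. The difficulty is that the model has no small parameter. We create one by moving the entries into a complex strip of width $R$. For large $R$, each edge costs an arbitrarily small multiple of $1/n$. The price, for a graph with $k$ edges, is only $e^{CR\sqrt k}$. So the expansion converges for all $t$, uniformly in $n$.

All our results concern fixed times or fixed powers. We do not address finer spectral resolutions.

\section{Notation and organization}
We use the following conventions.
\begin{enumerate}
\item We identify $\CC^n$ with the functions in $L^2[0,1]$ which are constant on each $(\frac{i-1}n,\frac in]$. Thus $\langle a,b\rangle=\frac1n\sum_i\bar a_ib_i$, and $W_n$ becomes the kernel operator $K_n$ of \cite{Ban}. The orthogonal projection of $u\in L^2[0,1]$ on $\CC^n$ is $u^{(n)}$.
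\item We write $[n]=\{1,\dots,n\}$ and $\I_x=\I_{(0,x]}$. A step function is a finite real combination of the $\I_x$. A function $Z(x,y)$ vanishing on the axes is extended bilinearly to step functions by $Z(\I_x,\I_y)=Z(x,y)$.
\item The semicircular law on $[-2,2]$ is $\scl$. Its moments are $\beta_l$ and its orthonormal polynomials are $\varphi_m$.
\item Joint cumulants are denoted by $\kappa$ and are multilinear over $\CC$. Weak convergence is denoted by $\Rightarrow$, and $\rho^{*n}$ is the $n$-fold convolution of $\rho$.
\item We write $U_t=e^{\ii tW_n}$. The GOE matrix with off-diagonal variance $1/n$ is $G_n$, and the matrix of all ones is $J$.
\end{enumerate}
Section \ref{sec:wig} introduces the ensembles. Section \ref{sec:ext} describes the limiting objects and the notion of convergence. The results are stated in Section \ref{sec:res} and proved in Section \ref{sec:proofs}.

\section{Wigner matrices}\label{sec:wig}
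Throughout, $n\ge2$ and $W_n=(w_{ij})$ is an $n\times n$ Hermitian matrix whose entries $w_{ij}$, $i\le j$, are independent. The law of $w_{ij}$ is $\rho_{n,i,j}$. Any normalization is included in these laws.

\begin{definition}\label{def:profile}
We say that $W_n$ has a \emph{L\'evy profile} $(\lambda_{xy},\lambda_x)$ if the following hold.
\begin{enumerate}[(A)]
\item The family $\{\rho_{n,i,j}^{*n}:n\ge2,\ i<j\}$ is tight.
\item For almost every $0<x<y<1$, we have $\rho^{*n}_{n,\lceil nx\rceil,\lceil ny\rceil}\Rightarrow\lambda_{xy}$. For almost every $x$, we have $\rho_{n,\lceil nx\rceil,\lceil nx\rceil}\Rightarrow\lambda_x$. The limits are probability measures.
\end{enumerate}
\end{definition}

Real and complex Wigner matrices with centered entries of finite variance have a L\'evy profile, also after multiplication by a continuous variance profile. So do matrices with i.i.d.\ entries in the domain of attraction of a stable law, centered and scaled as for sums. So do adjacency matrices of random graphs with edge probabilities $k(i/n,j/n)/n$, for continuous $k$. In each case one may add an i.i.d.\ diagonal with any fixed law.

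\begin{definition}\label{def:iid}
We call $W_n$ a \emph{real i.i.d.\ model} if it is real, the entries above the diagonal have a common law $\rho_n$, and the diagonal entries have a common law which tends weakly to $\delta_0$.
\end{definition}

Such a model has a L\'evy profile exactly when $\rho_n^{*n}$ converges, that is, when the row sums converge in law.

\section{The extension of $L^2[0,1]$}\label{sec:ext}
\subsection{The limiting objects}
The following calculus is from \cite{Ban}. A function $u\in L^2[0,1]$ is regarded as the function of intervals $I\mapsto u_I=|I|^{-1}\int_Iu$. For a process $X$ with increments $X(I)$, the symbol $dX/\sqrt{dx}$ stands for $I\mapsto X(I)/\sqrt{|I|}$. Two functions of intervals are paired by
\begin{equation}\label{eq:pair}
\langle F,F'\rangle=\lim\sum_{I}\overline{F(I)}F'(I)\,|I| .
\end{equation}
The limit is in probability, over deterministic partitions of $(0,1]$ into intervals with mesh $h\to0$. On $L^2[0,1]$ this is the usual inner product.

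\begin{lemma}\label{lem:qv}
Let $X,Y$ be centered, jointly Gaussian complex processes. Suppose that all covariances between increments of $X,\bar X,Y,\bar Y$ over equal or disjoint intervals $I,I'$ are bounded by $C(|I|\mathbf 1_{I=I'}+|I||I'|)$. Then $dX/\sqrt{dx}$ is orthogonal to $L^2[0,1]$, and
\[
\Big\langle\frac{dX}{\sqrt{dx}},\frac{dY}{\sqrt{dx}}\Big\rangle=\lim\sum_I\E\,\overline{X(I)}Y(I)
\]
whenever the right side exists.
\end{lemma}
\begin{proof}
The sum $\sum_I\bar u_I\sqrt{|I|}X(I)$ has second absolute moment at most
\[
C\sum_I|u_I|^2|I|^2+C\Big(\sum_I|u_I||I|^{3/2}\Big)^2\le2Ch\|u\|^2 .
\]
By Wick's formula, the variance of $\sum_I\overline{X(I)}Y(I)$ is at most $2C^2\sum_{I,I'}(|I|\mathbf 1_{I=I'}+|I||I'|)^2=O(h)$.
\end{proof}

\subsection{Banerjee's Hilbert space and operator}
Let $B_1,B_2,\dots$ be independent Brownian sheets. For a polynomial or an exponential $f(z)=e^{\ii tz}$, put
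\[
\Phi_m(x,y)=\frac{B_m(x,y)+B_m(y,x)}{\sqrt2},\qquad
\Gamma_f=\sum_{m\ge1}\Big(\int f\varphi_m\,d\scl\Big)\Phi_m .
\]
The coefficients are summable, so $\Gamma_f$ is continuous. For step functions,
\begin{equation}\label{eq:covG}
\E\,\Gamma_f(u,v)\Gamma_g(u',v')=C(f,g)\big(\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle v,u'\rangle\big),
\end{equation}
where $C(f,g)=\int fg\,d\scl-\int f\,d\scl\int g\,d\scl$. For $f(z)=z^l$ the nonzero coefficients are $\frac{m+1}{l+1}\binom{l+1}{(l-m)/2}$, with $l-m\ge0$ even. So $\Gamma_l:=\Gamma_{z^l}$ is the sheet used in \cite{Ban}.

By Lemma \ref{lem:qv}, the map $v\otimes\varphi_0\mapsto v$, $v\otimes\varphi_m\mapsto d\Phi_m(\cdot,v)/\sqrt{dx}$ preserves inner products. It identifies $L^2[0,1]\otimes L^2(\scl)$ with the complexification of Banerjee's space $\mathcal H$. By \eqref{eq:ban}, $\mathcal W$ becomes multiplication by the variable of the second factor. We write $\Gamma$ for the family $(\Gamma_{e^{\ii t\cdot}})_{t\in\R}$.

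\subsection{The notion of convergence}\label{sub:conv}
Convergence \emph{in Banerjee's sense} asks for two things. First, $\PP(\|W_n\|\le C)\to1$ for some $C$. Second, for every $l\ge1$ and every indicator $v$ of a rational interval,
\[
W_n^lv^{(n)}=\beta_lv^{(n)}+\psi_{n,l}(v)+\varepsilon_{n,l}(v),
\]
where $\|\varepsilon_{n,l}(v)\|\to0$ in probability, the sums $\sqrt n\langle u^{(n)},\psi_{n,l}(v)\rangle$ converge jointly in law to $\Gamma_l(u,v)$, and the inner products of the $\psi_{n,l}(v)$ converge in probability to those of the $d\Gamma_l(\cdot,v)/\sqrt{dx}$.

Theorem \ref{thm:powers} will show that powers cannot be used for heavy tails. We therefore use the unitary group, and set
\[
Z_{n,t}(x,y)=\sqrt n\,\big\langle\I_x^{(n)},(U_t-\E U_t)\I_y^{(n)}\big\rangle .
\]
This is the bilinear interpolation of $n^{-1/2}\sum_{i\le nx,\,j\le ny}(U_t-\E U_t)_{ij}$.

Let $\mathcal A$ be a deterministic self-adjoint operator on a Hilbert space containing $L^2[0,1]$, and let $P$ be the projection on $L^2[0,1]$. We always assume that $\mathcal A$ is \emph{minimal}: the vectors $e^{\ii t\mathcal A}v$, $v\in L^2[0,1]$, span a dense subspace. We identify two operators if they are conjugate by a unitary which fixes $L^2[0,1]$ pointwise. Then $\mathcal A$ is determined by the numbers $\langle u,e^{\ii t\mathcal A}v\rangle$. The operator $\mathcal W$ is minimal.

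\begin{definition}\label{def:conv}
Let $Z=(Z_t)_{t\in\R}$ be random elements of $C([0,1]^2)$. We write $W_n\rightsquigarrow(\mathcal A,Z)$ if:
\begin{enumerate}[(i)]
\item $\langle u^{(n)},U_tv^{(n)}\rangle\to\langle u,e^{\ii t\mathcal A}v\rangle$ in probability, for all $t\in\R$ and $u,v\in L^2[0,1]$;
\item $(Z_{n,t_1},\dots,Z_{n,t_k})\Rightarrow(Z_{t_1},\dots,Z_{t_k})$ in $C([0,1]^2)^k$, for all $k$ and $t_1,\dots,t_k$;
\item the map which fixes $L^2[0,1]$ and sends each $(1-P)e^{\ii t\mathcal A}\I_y$ to $dZ_t(\cdot,y)/\sqrt{dx}$ takes inner products to the pairings \eqref{eq:pair}.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (iii) says that the Hilbert space is generated by $L^2[0,1]$ and the half derivatives of the sheets, as in \cite{Ban}. In (ii) only the mean is subtracted, whereas \cite{Ban} allows random corrections of vanishing norm. Such corrections can change the limiting sheet: the vector $n^{-1/2}\I_1$ has vanishing norm and normalized partial sums of order one.
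\end{remark}

\section{Convergence of Wigner matrices}\label{sec:res}
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $W_n$ has a L\'evy profile. Then $W_n\rightsquigarrow(\mathcal A,Z)$ for a self-adjoint operator $\mathcal A$ and a centered Gaussian family $Z$. The operator and the law of $Z$ depend only on the profile. For each $t,u,v$, the convergence in \textup{(i)} is almost sure under any coupling of the matrices.
\end{theorem}

The limit is given explicitly by \eqref{eq:Q} and \eqref{eq:cov}, in terms of the convergent series over trees \eqref{eq:tree}. For real i.i.d.\ models there is a converse.

\begin{theorem}\label{thm:iid}
Let $W_n$ be a real i.i.d.\ model.
\begin{enumerate}[(a)]
\item Suppose that $\rho_n^{*n}\Rightarrow\lambda$, and let $\mathcal W_\lambda$ be the limiting operator. There are probability measures $\mu_\lambda,\nu_\lambda$ such that the spectral measure of $\mathcal W_\lambda$ at any $v\in L^2[0,1]$ is
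\[
\textstyle\big\|v-\int v\big\|^2\,\mu_\lambda+\big|\int v\big|^2\,\nu_\lambda .
\]
The operator $\mathcal W_\lambda$ is bounded if and only if $\lambda$ is Gaussian, possibly degenerate.
\item If \textup{(i)} holds for some $\mathcal A$, then $(\rho_n^{*n})$ is tight, and $\mathcal A=\mathcal W_\lambda$ for each of its limit points $\lambda$.
\item $W_n\rightsquigarrow(\mathcal W,\Gamma)$ if and only if $\rho_n^{*n}\Rightarrow N(0,1)$.
\end{enumerate}
\end{theorem}

Part (c) covers, after the usual scaling, every centered law in the domain of attraction of the normal law, including those of infinite variance. We finally return to powers.

\begin{theorem}\label{thm:powers}
Let $W_n=(x_{ij}/\sqrt n)$ be a real i.i.d.\ model in which the laws of $x_{11}$ and $x_{12}$ do not depend on $n$. Assume $\E x_{12}=0$, $\E x_{12}^2=1$ and $\E x_{11}^2<\infty$. For each integer $L\ge2$ the following are equivalent.
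\begin{enumerate}[(a)]
\item $r^{4L/(L+1)}\,\PP(|x_{12}|>r)\to0$ as $r\to\infty$.
\item $\langle W_n^lu^{(n)},W_n^{l'}v^{(n)}\rangle\to\beta_{l+l'}\langle u,v\rangle$ in probability, for all $0\le l,l'\le L$ and all step functions $u,v$.
\end{enumerate}
When they hold, there are deterministic numbers $\alpha_{n,l}\to\beta_l$ and $\gamma_{n,l}\to0$ such that, with
\[
\textstyle\psi_{n,l}(v)=W_n^lv^{(n)}-\alpha_{n,l}v^{(n)}-\gamma_{n,l}\big(\int v^{(n)}\big)\I_1,
\]
we have $\sqrt n\langle u^{(n)},\psi_{n,l}(v)\rangle\Rightarrow\Gamma_l(u,v)$, jointly for $1\le l\le L$ and any finitely many step functions $u,v$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:powers}, $W_n$ converges to $\mathcal W$ in Banerjee's sense if and only if $r^4\PP(|x_{12}|>r)\to0$. The errors $\varepsilon_{n,l}(v)$ can then be taken deterministic.
\end{corollary}

\section{Proofs}\label{sec:proofs}
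\subsection{Preliminaries}
All arguments remain valid when $n$ runs through a subsequence. We view an off-diagonal entry as a point of $\R^2$, and complexify $\R^2$ to $\CC^2$. Let
\[
\Sigma_R=\{z\in\CC^2:|\operatorname{Im}z|\le R\},
\]
and let $\mathcal E$ be the class of entire functions on $\CC^2$ which are bounded on every $\Sigma_R$. By Cauchy's estimates, all derivatives of such a function are bounded on $\R^2$.

We use the classical limit theorem for triangular arrays \cite[Theorem 15.12 and Corollary 15.16]{Kal} in the following form. If $\rho_n^{*n}\Rightarrow\lambda$, then $\lambda$ is infinitely divisible, say with drift $b$, covariance $(a_{kl})$ and L\'evy measure $\Pi$. Moreover, for bounded $g$ with three bounded derivatives, $n\int(g-g(0))\,d\rho_n$ converges to
\begin{equation}\label{eq:L}
\mathcal L_\lambda g=b\cdot\nabla g(0)+\frac12\sum_{k,l}a_{kl}\partial_k\partial_lg(0)+\int\big(g(w)-g(0)-\mathbf 1_{|w|\le1}\,w\cdot\nabla g(0)\big)\Pi(dw).
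\end{equation}
The next lemma provides the small parameter.

\begin{lemma}\label{lem:strip}
Assume \textup{(A)}. Then $\E\min(|w_{ij}|^2,1)\le C/n$ for $i<j$. For every $\varepsilon>0$ there are $R<\infty$ and complex measures $\theta_{n,i,j}$ on $\Sigma_R$, of total variation at most $\varepsilon$, such that the family $\{|\theta_{n,i,j}|\}$ is tight and
\[
n\int g\,d(\rho_{n,i,j}-\delta_0)=\int g\,d\theta_{n,i,j}\qquad(g\in\mathcal E,\ i<j).
\]
\end{lemma}
\begin{proof}
Let $w$ have law $\rho=\rho_{n,i,j}$. All bounds below are uniform in $n,i,j$. Given $0<\eta\le\frac12$, tightness gives $\delta>0$ with $|\hat\rho(\xi)^n-1|\le\eta$ for $|\xi|\le\delta$. The continuous logarithm of $\hat\rho$ on this disc satisfies $n|\log\hat\rho|\le2\eta$, and so $n|\hat\rho-1|\le4\eta$. Averaging the real part over the disc gives $n\E\min(\delta^2|w|^2,1)\le C\eta$ with an absolute constant $C$. This proves the first claim, and shows that $n\PP(|w|>K)\to0$ uniformly as $K\to\infty$. For fixed $\xi$ and $K\ge1$ we have $|\sin(\xi\cdot w)-\xi\cdot w\mathbf 1_{|w|\le K}|\le C\min(|w|^2,1)$. So the imaginary part bounds the truncated mean $m=n\E w\mathbf 1_{|w|\le K}$. Thus
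\[
|m|+n\E|w|^2\mathbf 1_{|w|\le K}\le C_K .
\]

Choose $K\ge1$ with $n\PP(|w|>K)\le\varepsilon/4$. The term $n\E(g(w)-g(0))\mathbf 1_{|w|>K}$ is the integral of $g$ against a measure of total variation at most $\varepsilon/2$. These measures form a tight family. For $R\ge2K$ and $0<|w|\le K$, Cauchy's formula gives
\begin{align*}
g(w)-g(0)-w\cdot\nabla g(0)&=\frac1{2\pi\ii}\oint_{|\zeta|=R}g\Big(\frac{\zeta w}{|w|}\Big)\frac{|w|^2\,d\zeta}{\zeta^2(\zeta-|w|)},\\
m\cdot\nabla g(0)&=\frac{|m|}{2\pi\ii}\oint_{|\zeta|=R}g\Big(\frac{\zeta m}{|m|}\Big)\frac{d\zeta}{\zeta^2}\qquad(m\ne0).
\end{align*}
Hence $n\E(g(w)-g(0))\mathbf 1_{|w|\le K}$ is the integral of $g$ against a measure on $\{|z|\le R\}$ of total variation at most $2C_K/R^2+C_K/R$. For large $R$ this is at most $\varepsilon/2$.
\end{proof}

\subsection{Cumulants of the unitary group}
For a partition $\pi$ of $[2p]$, number the blocks in the order of their least elements, and let $\pi(r)$ be the number of the block containing $r$.

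\begin{proposition}\label{prop:cum}
Suppose that $W_n$ has a L\'evy profile, and fix $p\ge1$. Write
\[
\kappa_n=\kappa\big((U_{t_1})_{i_1j_1},\dots,(U_{t_p})_{i_pj_p}\big).
\]
\begin{enumerate}[(a)]
\item If $|t_a|\le t_*$ for all $a$ and the $2p$ indices take exactly $s$ values, then $|\kappa_n|\le Cn^{1-s}$. The constant depends only on $p$, $t_*$ and the family in \textup{(A)}.
\item Let $\pi$ have $s$ blocks. For $x\in[0,1]^s$, take $i_a=\lceil nx_{\pi(2a-1)}\rceil$ and $j_a=\lceil nx_{\pi(2a)}\rceil$. For almost every $x$, the limit $c_\pi(\mathbf t;x)=\lim n^{s-1}\kappa_n$ exists for all $\mathbf t\in\R^p$ and is continuous in $\mathbf t$. It depends only on the profile.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Reduction to connected graphs.} Let $S=\{i_1,j_1,\dots,i_p,j_p\}$. For a set $H$ of edges of the complete graph on $[n]$, let $\kappa_H$ be the value of $\kappa_n$ when the off-diagonal entries outside $H$ are replaced by zero. The diagonal is kept. M\"obius inversion gives the finite expansion
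\begin{equation}\label{eq:mob}
\kappa_n=\sum_H\Delta(H),\qquad\Delta(H)=\sum_{H'\subset H}(-1)^{|H\setminus H'|}\kappa_{H'} .
\end{equation}
Let $V$ consist of $S$ and the endpoints of the edges in $H$. We claim that $\Delta(H)=0$ unless the graph $(V,H)$ is connected.

The matrix associated with $H'$ is block diagonal along the components of $([n],H')$, and the blocks are independent. Suppose that $S$ meets several components. Then either some $i_a$ and $j_a$ are separated, and that entry vanishes, or the $p$ entries split into two nonempty independent families. In both cases $\kappa_{H'}=0$. This proves the claim if $S$ meets several components of $(V,H)$. If $S$ lies in one component and an edge $e\in H$ lies in another, then $\kappa_{H'\cup\{e\}}=\kappa_{H'}$ for all $H'\subset H\setminus\{e\}$. The terms of $\Delta(H)$ then cancel in pairs.

\textbf{The bound for one graph.} Let $|H|=k$. For $d\in\R^V$ and $z\in(\CC^2)^H$, let $A(d,z)$ be the matrix indexed by $V$ with diagonal $d$, with entries
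\[
A_{ij}=z_{e,1}+\ii z_{e,2},\qquad A_{ji}=z_{e,1}-\ii z_{e,2}\qquad(e=\{i<j\}\in H),
\]
and with all other entries zero. Then $A(d,z)=A(d,\operatorname{Re}z)+\ii Y$, where $A(d,\operatorname{Re}z)$ and $Y=A(0,\operatorname{Im}z)$ are Hermitian. On $\Sigma_R^H$ the Hilbert--Schmidt norm of $Y$ is at most $R\sqrt{2k}$. Differentiating $\|e^{\ii tA}v\|^2$ in $t$ therefore gives
\begin{equation}\label{eq:HS}
\|e^{\ii tA(d,z)}\|\le e^{|t|\|Y\|}\le e^{|t|R\sqrt{2k}}\qquad(z\in\Sigma_R^H).
\end{equation}

Take $p$ copies $(d^r,z^r)$ of the variables, and define
\[
F=\sum_{\{D_1,\dots,D_q\}}(-1)^{q-1}(q-1)!\prod_{r=1}^q\prod_{a\in D_r}\big(e^{\ii t_aA(d^r,z^r)}\big)_{i_aj_a},
\]
where the sum is over partitions of $[p]$. The function $F$ is continuous, and entire in the $z$ variables. By \eqref{eq:HS}, $|F|\le C_pe^{pt_*R\sqrt{2k}}$ when these variables lie in $\Sigma_R$. By the formula for cumulants in terms of moments, $\kappa_{H'}$ is the expectation of $F$ at $p$ independent copies of the matrix associated with $H'$. Writing $\rho_e$ for the law on the edge $e$, we obtain
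\[
n^k\Delta(H)=\int F\;d\Big[\bigotimes_{i\in V}\rho_{n,i,i}^{\otimes p}\otimes\bigotimes_{e\in H}n\big(\rho_e^{\otimes p}-\delta_0^{\otimes p}\big)\Big].
\]
Apply Lemma \ref{lem:strip} with $\varepsilon=1/(8p)$. This fixes $R$, independently of $k$ and $n$. Telescope each difference and use the lemma in one variable at a time, which Fubini's theorem allows. We get
\begin{equation}\label{eq:Theta}
n^k\Delta(H)=\int F\;d\Big[\bigotimes_{i\in V}\rho_{n,i,i}^{\otimes p}\otimes\bigotimes_{e\in H}\Theta_e\Big],\qquad
\Theta_e=\sum_{r=1}^p\delta_0^{\otimes(r-1)}\otimes\theta_e\otimes\rho_e^{\otimes(p-r)} .
\end{equation}
Each $\Theta_e$ has total variation at most $1/8$. Hence
\begin{equation}\label{eq:one}
|\Delta(H)|\le C_p(8n)^{-k}e^{pt_*R\sqrt{2k}} .
\end{equation}

\textbf{Summation.} Every connected graph $(V,H)$ with $k$ edges is the image of a rooted plane tree with $k$ edges, under a labelling of the vertices which sends the root to $i_1$. To see this, take a spanning tree and turn each remaining edge into a pendant edge. There are at most $4^k$ such trees. Vertices carrying the other $s-1$ labels of $S$ can be chosen in at most $(k+1)^{s-1}$ ways. The remaining vertices can be labelled in at most $n^{k+1-s}$ ways. By \eqref{eq:one},
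\begin{equation}\label{eq:sum}
n^{s-1}\sum_{|H|=k}|\Delta(H)|\le C_p(k+1)^{2p}\,2^{-k}e^{pt_*R\sqrt{2k}} .
\end{equation}
The right side is summable in $k$ and does not depend on $n$. This proves (a).

\textbf{The limit.} By \eqref{eq:sum} we may treat each $k$ separately. The contribution to $n^{s-1}\kappa_n$ of the connected graphs with $m$ vertices and $k$ edges is $O(n^{m-1-k})$. So only trees contribute to the limit.

Let $T$ be a tree on $[m]$, and let $T_{n,x}$ be its image under $a\mapsto\lceil nx_a\rceil$. We set $\Delta(T_{n,x})=0$ if two labels coincide. For distinct $x_1,\dots,x_s$ and large $n$, the trees with $m$ vertices contribute
\[
\frac1{(m-s)!}\sum_T\int n^{m-1}\Delta(T_{n,x})\,dx_{s+1}\cdots dx_m .
\]
The integrand is bounded by \eqref{eq:one}. Fix distinct $x_1,\dots,x_m$ such that (B) holds at each of these points and for each pair. For large $n$ the labels are ordered as the $x_a$ are, so $F$ no longer depends on $n$. In \eqref{eq:Theta} the diagonal laws converge to the $\lambda_{x_a}$, and $\rho_e\Rightarrow\delta_0$.

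By tightness, every subsequence has a further subsequence along which the four Jordan components of each $\theta_e$ converge weakly. Their products converge too, and $F$ is bounded and continuous. So \eqref{eq:Theta} converges along this subsequence. Let $e=\{a,b\}$ with $x_a<x_b$. By \eqref{eq:L}, any limit of $\theta_e$ acts on $\mathcal E$ as $\mathcal L_{\lambda_{x_ax_b}}$. Let $\mathcal L_e^r$ apply this functional to $z_e^r$ and set the other copies of $z_e$ to zero. Integrating out one variable leaves a function which is entire and bounded on all strips in the others. The limit is therefore
\[
\Delta_T(\mathbf t;x)=\int\Big[\prod_{e\in T}\sum_{r=1}^p\mathcal L_e^r\Big]F\;d\bigotimes_{a=1}^m\lambda_{x_a}^{\otimes p},
\]
whatever the subsequence. It is continuous in $\mathbf t$, being the integral of $F$ against a finite measure which does not depend on $\mathbf t$. Fubini's theorem and dominated convergence now give, for almost every $(x_1,\dots,x_s)$,
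\begin{equation}\label{eq:tree}
c_\pi(\mathbf t;x)=\sum_{m\ge s}\frac1{(m-s)!}\sum_{T\text{ tree on }[m]}\int\Delta_T(\mathbf t;x_1,\dots,x_m)\,dx_{s+1}\cdots dx_m .
\end{equation}
By \eqref{eq:sum} the series converges locally uniformly in $\mathbf t$. This proves (b).
\end{proof}

\subsection{The general limit}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The operator.} Proposition \ref{prop:cum} with $p=1$ gives the bounded almost everywhere limits
\[
a_t(x)=\lim\E(U_t)_{\lceil nx\rceil\lceil nx\rceil},\qquad b_t(x,y)=\lim n\,\E(U_t)_{\lceil nx\rceil\lceil ny\rceil}.
\]
Hence $(\E U_t)v^{(n)}\to Q_tv$ in $L^2[0,1]$, where
\begin{equation}\label{eq:Q}
(Q_tv)(x)=a_t(x)v(x)+\int_0^1b_t(x,y)v(y)\,dy .
\end{equation}
The operator $Q_0$ is the identity, and $t\mapsto Q_t$ is strongly continuous by dominated convergence. Moreover,
\[
\sum_{k,l}\langle v_k,Q_{t_l-t_k}v_l\rangle=\lim\E\Big\|\sum_kU_{t_k}v_k^{(n)}\Big\|^2\ge0 .
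\]
Naimark's dilation theorem \cite[Theorem I.7.1]{SNF} says that a function with these three properties is the compression of a minimal, strongly continuous unitary group. By Stone's theorem there is thus a minimal self-adjoint $\mathcal A$ with $Q_t=Pe^{\ii t\mathcal A}$ on $L^2[0,1]$.

\textbf{Joint asymptotic normality.} For step functions $u,v$,
\[
Z_{n,t}(u,v)=\frac1{\sqrt n}\sum_{i,j}u_i^{(n)}v_j^{(n)}(U_t-\E U_t)_{ij},\qquad\overline{Z_{n,t}(u,v)}=Z_{n,-t}(v,u).
\]
Expand a cumulant of order $p\ge2$ of such variables by multilinearity. There are $O(n^s)$ choices of indices with $s$ distinct values. By Proposition \ref{prop:cum}(a), the cumulant is $O(n^{1-p/2})$, and so tends to zero for $p\ge3$. By part (b) and dominated convergence, $\kappa(Z_{n,t}(u,v),Z_{n,t'}(u',v'))$ tends to
\begin{equation}\label{eq:cov}
\sum_{\pi}\int c_\pi(t,t';x)\,u(x_{\pi(1)})v(x_{\pi(2)})u'(x_{\pi(3)})v'(x_{\pi(4)})\,dx,
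\end{equation}
where $\pi$ runs over the partitions of $[4]$. The family is closed under complex conjugation. So the method of moments shows that real and imaginary parts converge jointly to a centered Gaussian family.

The same bounds give $\E|\langle u^{(n)},(U_t-\E U_t)v^{(n)}\rangle|^4=O(n^{-2})$. By the Borel--Cantelli lemma, (i) holds almost surely for step functions. It extends to $L^2[0,1]$ by linearity and density, because $\|U_t\|=1$.

\textbf{Tightness.} Let $u=\I_{(x,x+h]}$ and $v=\I_y$. Then $\sum_i|u_i^{(n)}|=nh$ and $\max_i|u_i^{(n)}|\le\min(1,nh)$. Consider a cumulant of order $p\ge2$ of $Z_{n,t}(u,v)$ and its conjugate. Sum one factor $u^{(n)}$ over its index, and bound the other $p-1$ by their maximum. This bounds the cumulant by
\[
Cn^{1-p/2}\,h\,\min(1,nh)^{p-1}\le Ch^{p/2}.
\]
Therefore $\E|Z_{n,t}(x+h,y)-Z_{n,t}(x,y)|^6\le Ch^3$. The same holds in the second variable, and $Z_{n,t}(0,0)=0$. Kolmogorov's criterion gives tightness in $C([0,1]^2)$. The limit laws for finite sets of times are consistent, so they define $Z$. This proves (ii).

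\textbf{The inner products.} Let $v,v'$ be step functions, $X=U_tv^{(n)}$ and $Y=U_{t'}v'^{(n)}$. By Proposition \ref{prop:cum}(a), $\kappa(\bar X_i,Y_j)$ is $O(1)$ if $i=j$ and $O(1/n)$ otherwise. Hence, for intervals $I,I'$,
\[
\E\,\overline{Z_{n,t}(\I_I,v)}Z_{n,t'}(\I_{I'},v')=\frac1n\sum_i(\I_I^{(n)})_i(\I_{I'}^{(n)})_i\,\kappa(\bar X_i,Y_i)+O(|I||I'|).
\]
The same estimates hold without the conjugation. Letting $n\to\infty$, we see that Lemma \ref{lem:qv} applies to $Z_t(\cdot,v)$ and $Z_{t'}(\cdot,v')$. Next,
\[
\frac1n\sum_i\kappa(\bar X_i,Y_i)=\E\langle X,Y\rangle-\langle\E X,\E Y\rangle\to\langle v,Q_{t'-t}v'\rangle-\langle Q_tv,Q_{t'}v'\rangle .
\]
A fixed partition of mesh $h$ cuts only a bounded number of the cells $(\frac{i-1}n,\frac in]$. Summing over its intervals and letting $n\to\infty$, we find
\[
\sum_I\E\,\overline{Z_t(\I_I,v)}Z_{t'}(\I_I,v')=\big\langle(1-P)e^{\ii t\mathcal A}v,(1-P)e^{\ii t'\mathcal A}v'\big\rangle+O(h).
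\]
Lemma \ref{lem:qv} now gives (iii).
\end{proof}

We shall use the following consequence of (i). The spectral measure of $W_n$ at $v^{(n)}$ converges weakly, in probability, to that of $\mathcal A$ at $v$. Indeed, Fourier inversion and bounded convergence handle smooth compactly supported test functions, and the total masses converge.

\subsection{Real i.i.d.\ models}
Since the limit depends only on the profile, the Brownian sheets can be identified by a standard GOE computation.

\begin{lemma}\label{lem:goe}
Let $f,g$ be polynomials or exponentials $e^{\ii tz}$. Then $\E f(G_n)$ is a scalar matrix, and the scalar tends to $\int f\,d\scl$. For step functions, $n\,\kappa(\langle u^{(n)},f(G_n)v^{(n)}\rangle,\langle u'^{(n)},g(G_n)v'^{(n)}\rangle)$ tends to the right side of \eqref{eq:covG}.
\end{lemma}
\begin{proof}
Put $A=f(G_n)$ and $B=g(G_n)$. The first claim follows from orthogonal invariance and Wigner's theorem. Invariance and symmetry also give
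\[
\kappa(A_{ij},B_{kl})=a\,\delta_{ij}\delta_{kl}+b\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
\]
for some $a,b$ depending on $n$. Contracting the indices in two ways,
\begin{align*}
an^2+2bn&=\kappa(\Tr A,\Tr B)=O(1),\\
an+bn(n+1)&=\E\Tr AB-\tfrac1n\E\Tr A\;\E\Tr B=n\big(C(f,g)+o(1)\big).
\end{align*}
The first estimate is the Gaussian Poincar\'e inequality and the second is Wigner's theorem; see \cite{AGZ}. Thus $na\to0$ and $nb\to C(f,g)$, which is the claim.
\end{proof}

The converse rests on the next lemma. Let $\mu_n$ be the mean empirical eigenvalue distribution of $W_n$, and put $q_n(K)=2\mu_n(\{|z|>K/2\})$. Let $y_1,y_2,\dots$ be independent copies of the difference of two independent variables with law $\rho_n$.

\begin{lemma}\label{lem:sym}
Let $W_n$ be a real i.i.d.\ model. Suppose that $n\ge4$ and $q_n(K_0)\le\frac14$, and put $c=1/(8(1+K_0^2))$. Then for every $K>0$,
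\[
\PP\Big(\sum_{j\le\lceil cn\rceil}y_j^2>\frac{4(1+K^2)}c\Big)\le48\,q_n(K).
\]
\end{lemma}
\begin{proof}
Let $\widetilde W$ be the difference of two independent copies of $W_n$. By Ky Fan's inequality for singular values, the mean fraction of its eigenvalues outside $[-K,K]$ is at most $q_n(K)$. Realize $y=(y_j)_{j<n}$ as the off-diagonal part of its first column. Let $\widetilde W_1$ be the minor without the first row and column, and let $M=(1+\widetilde W_1^2)^{-1}$. Then $M$ is independent of $y$. The Schur complement formula gives
\[
\operatorname{Im}\,(\widetilde W-\ii)^{-1}_{11}\le\big|(\widetilde W-\ii)^{-1}_{11}\big|\le\frac1{1+y^TMy}.
\]
By exchangeability and Markov's inequality, the spectral measure of $\widetilde W$ at the first coordinate vector gives mass at least $\frac12$ to $[-K,K]$, except with probability $2q_n(K)$. So $\PP(y^TMy>2(1+K^2))\le2q_n(K)$.

Condition on $M$ and on all $|y_j|$. The signs of the $y_j$ are independent and uniform. So $y^TMy$ has mean $D=\sum_jy_j^2M_{jj}$. Its second moment is at most $3D^2$, because $M_{jl}^2\le M_{jj}M_{ll}$. By the Paley--Zygmund inequality, $y^TMy\ge D/2$ with conditional probability at least $\frac1{12}$. Hence
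\[
\PP\big(D>4(1+K^2)\big)\le24\,q_n(K).
\]

With probability at least $\frac12$, at least $n/2$ eigenvalues of $\widetilde W$ lie in $[-K_0,K_0]$. By interlacing, at least $n/4$ eigenvalues of $\widetilde W_1$ then do, and so $\Tr M\ge2cn$. Since $0\le M_{jj}\le1$, at least $\lceil cn\rceil$ of the $M_{jj}$ are then at least $c$. The lemma follows by the independence of $M$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Let $\nu_n$ be the mean spectral measure of $W_n$ at the constant function $1$. Exchangeability gives $\hat\mu_n(t)=\E(U_t)_{11}$ and
\begin{equation}\label{eq:exch}
\textstyle\E\langle v^{(n)},U_tv^{(n)}\rangle=\big(\E(U_t)_{11}-\E(U_t)_{12}\big)\|v^{(n)}\|^2+n\,\E(U_t)_{12}\big|\int v\big|^2 .
\end{equation}
Taking $v=1$ shows that $|\E(U_t)_{12}|\le2/(n-1)$.

\textbf{Part (a).} Here $a_t$ and $b_t$ in \eqref{eq:Q} are constants, and $\hat\mu_n(t)\to a_t$, $\hat\nu_n(t)\to a_t+b_t$. The limits are continuous in $t$. By L\'evy's continuity theorem, $\mu_n\Rightarrow\mu_\lambda$ and $\nu_n\Rightarrow\nu_\lambda$ for some probability measures. The formula for the spectral measure follows from \eqref{eq:exch}. By minimality, $\mathcal W_\lambda$ is bounded exactly when both measures have compact support.

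If $\lambda=N(b,\sigma^2)$, we may compute with $\sigma G_n+\frac bnJ$, which has the same profile. Its norm is at most $2\sigma+|b|+1$ with probability tending to one. So $\mathcal W_\lambda$ is bounded. Also $\langle1,G_n1\rangle\to0$ and $\|G_n1\|^2\to1$ in probability, and therefore
\begin{equation}\label{eq:mv}
\nu_{N(b,\sigma^2)}\text{ has mean }b\text{ and variance }\sigma^2 .
\end{equation}

Conversely, suppose that $\mu_\lambda$ has compact support. Then $q_n(K)\to0$ for some $K$. Lemma \ref{lem:sym} gives constants $c,C$ with $\PP(\sum_{j\le\lceil cn\rceil}y_j^2>C)\to0$. If the L\'evy measure of $\lambda$ were nonzero, then \eqref{eq:L} and $\rho_n\Rightarrow\delta_0$ would give $\liminf n\PP(|y_1|>\delta)>0$ for some $\delta>0$. The binomial number of $j\le\lceil cn\rceil$ with $|y_j|>\delta$ would then exceed $C/\delta^2$ with probability bounded away from zero. This is a contradiction, so $\lambda$ is Gaussian.

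\textbf{Part (b).} Take expectations in (i), first with $u=v=1$ and then with $u=v$ a unit vector of integral zero. By \eqref{eq:exch} and L\'evy's theorem, $(\nu_n)$ and $(\mu_n)$ are tight. By Lemma \ref{lem:sym}, the sums $\sum_{j\le\lceil cn\rceil}y_j^2$ are tight for some $c>0$. In particular their largest terms are tight. The sums $\sum_{j\le\lceil cn\rceil}\min(y_j^2,1)$ are also tight, and their variances are at most their means, so their means are bounded. Thus
\begin{equation}\label{eq:ytight}
\lim_{K\to\infty}\sup_nn\PP(|y_1|>K)=0,\qquad\sup_nn\,\E\min(y_1^2,1)<\infty .
\end{equation}

Let $w_1,\dots,w_n$ be independent with law $\rho_n$, and let $m_n$ be a median. Since $\PP(|w_1-m_n|>r)\le2\PP(|y_1|>r)$, the bounds \eqref{eq:ytight} hold for $w_1-m_n$ too. Let $\xi_j=(w_j-m_n)\mathbf 1_{|w_j-m_n|\le1}$. Then $\sum_j\xi_j$ has bounded variance. It differs from $\sum_j(w_j-m_n)$ by a tight number of terms, whose maximum is tight. So, with $h_n=m_n+\E\xi_1$, the sums $\sum_j(w_j-h_n)$ are tight. It remains to show that $nh_n$ is bounded.

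Suppose that $|nh_n|\to\infty$ along a subsequence. Passing to a further subsequence, we may assume that $\sum_j(w_j-h_n)$ converges in law. Then part (a) applies to $W_n^0=W_n-h_n(J-\mathrm{Id})$. Put
\[
B=W_n-h_nJ=W_n^0-h_n\mathrm{Id}.
\]
Since $J$ has rank one, the mean eigenvalue distributions of $B$ are tight. So are those of $W_n^0$, and hence $h_n$ is bounded. It follows that the mean spectral measures of $B$ at $1$ are tight, as are those of $W_n$.

For $A=W_n$ or $A=B$, let $g_A=\langle1,(A-\ii)^{-1}1\rangle$. Then $|g_A|\ge\langle1,(1+A^2)^{-1}1\rangle$, so $1/g_A$ is tight by Markov's inequality. But the rank one perturbation formula reads $1/g_{W_n}=1/g_B+nh_n$. This is a contradiction. Thus $(\rho_n^{*n})$ is tight. Theorem \ref{thm:main}, applied along a convergent subsequence, identifies $\mathcal A$ with $\mathcal W_\lambda$.

\textbf{Part (c).} If $\rho_n^{*n}\Rightarrow N(0,1)$, then $W_n$ and $G_n$ have the same profile. By Theorem \ref{thm:main} and Lemma \ref{lem:goe}, the limit is $(\mathcal W,\Gamma)$. Conversely, suppose that (i) holds with $\mathcal W$. By (b), $(\rho_n^{*n})$ is tight and every limit point $\lambda$ has $\mu_\lambda=\nu_\lambda=\scl$. By (a), $\lambda$ is Gaussian, and by \eqref{eq:mv} it is $N(0,1)$.
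\end{proof}

\subsection{Powers}
For polynomials, the usual expansion in words \cite{AGZ,Zak} takes the place of Proposition \ref{prop:cum}.

\begin{lemma}\label{lem:words}
Let $A_1,\dots,A_p$ be real symmetric $n\times n$ matrices. Suppose that the vectors $\mathbf a_{ij}=((A_1)_{ij},\dots,(A_p)_{ij})$, $i\le j$, are independent, with one law for $i<j$ and one for $i=j$. Fix $l_1,\dots,l_p\ge1$. Assume that $n\E q(\mathbf a_{12})$ converges and $\E q(\mathbf a_{11})\to0$ for every monomial $q$ of degree between $1$ and $l_1+\dots+l_p$. Then, for fixed indices taking $s$ values,
\[
n^{s-1}\kappa\big((A_1^{l_1})_{i_1j_1},\dots,(A_p^{l_p})_{i_pj_p}\big)
\]
converges. The limit depends on the matrices only through the numbers $\lim n\E q(\mathbf a_{12})$.
\end{lemma}
\begin{proof}
Expand each power as a sum over walks. Consider $p$ walks whose union has $m$ vertices and $k$ distinct edges other than loops. If the union is disconnected, the cumulant of their weights vanishes. Otherwise $m\le k+1$. The cumulant is then a polynomial in the moments above, and each of its terms has at least $k$ off-diagonal moments as factors. So $n^k$ times the cumulant converges, to a limit of the stated kind. Up to relabelling the $m-s$ free vertices there are finitely many choices of walks, and each has $(1+o(1))n^{m-s}$ labellings.
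\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
Put $\tau=4L/(L+1)$ and $T_n=n^{1/(2L)}$. Then $\sqrt n\,T_n=n^{2/\tau}$ and $\tau<2L$. Fix a continuous, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. Let $\sigma_n^u$ be the spectral measure of $W_n$ at $u^{(n)}$. By Theorem \ref{thm:iid}(c), for every $k\ge0$,
\begin{equation}\label{eq:bulk}
\int z^k\chi\,d\sigma_n^u\to\beta_k\|u\|^2\quad\text{in probability.}
\end{equation}

\textbf{Truncation.} Assume (a). Define $W'$ and $W''$ by replacing each off-diagonal entry $w$ with $w'=w\mathbf 1_{|w|\le T_n}$ and $w''=w\mathbf 1_{|w|\le1}$ respectively. In both, replace $w_{ii}$ with $w_{ii}\mathbf 1_{|w_{ii}|\le1}$. All moments of these diagonal entries tend to zero, and
\[
\PP(W_n\ne W')\le n^2\PP(|x_{12}|>n^{2/\tau})+n\PP(|x_{11}|>\sqrt n)\to0 .
\]
Both $n|\E w'|$ and $n|\E w''|$ are at most $\E x_{12}^2\mathbf 1_{|x_{12}|>\sqrt n}$, which tends to zero. For each monomial $q$ of degree two, $n\E q(w',w'')\to1$. By (a),
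\[
n\E|w'|^{2L}\le n^{1-L}\int_0^{n^{2/\tau}}2Lr^{2L-1}\PP(|x_{12}|>r)\,dr=o\big(n^{1-L+(2/\tau)(2L-\tau)}\big)=o(1).
\]
H\"older's inequality gives $n\E|w'|^k\to0$ for $3\le k\le2L$. Hence also $n\E|w''|^k\to0$ for all $k\ge3$. So the limits in Lemma \ref{lem:words} are those of the GOE. This holds in every degree for $W''$, and up to total degree $2L$ when both $W'$ and $W''$ occur.

\textbf{The sheets.} By exchangeability, for $1\le k\le2L$,
\[
\textstyle\E W'^kv^{(n)}=\alpha_{n,k}v^{(n)}+\gamma_{n,k}\big(\int v^{(n)}\big)\I_1,
\]
where $\alpha_{n,k}=\E(W'^k)_{11}-\E(W'^k)_{12}$ and $\gamma_{n,k}=n\E(W'^k)_{12}$. Lemmas \ref{lem:words} and \ref{lem:goe} give $\alpha_{n,k}\to\beta_k$ and $\gamma_{n,k}\to0$.

For $l\le L$, let $Y_l'=\sqrt n\langle u^{(n)},(W'^l-\E W'^l)v^{(n)}\rangle$, and define $Y_l''$ likewise. Sum Lemma \ref{lem:words} over the indices, as in the proof of Theorem \ref{thm:main}. The joint cumulants of order at least three of the $Y_l''$ tend to zero. By Lemma \ref{lem:goe}, their covariances tend to those of the $\Gamma_l(u,v)$. Moreover $\E Y_l'^2$, $\E Y_l'Y_l''$ and $\E Y_l''^2$ have the same limit, so $\E(Y_l'-Y_l'')^2\to0$. On the event $W_n=W'$ we have $Y_l'=\sqrt n\langle u^{(n)},\psi_{n,l}(v)\rangle$. This proves the last assertion of the theorem.

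\textbf{Proof that (a) implies (b).} Let $\sigma_n'$ be the spectral measure of $W'$ at $u^{(n)}$. It satisfies \eqref{eq:bulk}, and by boundedness the convergence also holds in mean. We have just seen that $\E\int z^{2L}d\sigma_n'\to\beta_{2L}\|u\|^2$. Therefore $\E\int z^{2L}(1-\chi)\,d\sigma_n'\to0$. This integrand dominates $|z|^k(1-\chi)$ for $k\le2L$. So $\int z^kd\sigma_n'\to\beta_k\|u\|^2$ in probability for these $k$, and polarization gives (b).

\textbf{Proof that (b) implies (a).} Take $n$ even and $u=\I_{1/2}$. By (b) and \eqref{eq:bulk},
\begin{equation}\label{eq:out}
\int z^{2L}(1-\chi)\,d\sigma_n^u\to0\quad\text{in probability.}
\end{equation}
By exchangeability we may replace $u^{(n)}$ with the indicator of a uniform subset $S\subset[n]$ of size $n/2$, independent of $W_n$. Let $\xi$ be a real eigenvector with $\sum_i\xi_i^2=1$ whose eigenvalue has modulus $\|W_n\|$. Put $X=\sum_{i\in S}\xi_i$. For large $n$, on the event $\|W_n\|>T_n$, the integral in \eqref{eq:out} is at least $\|W_n\|^{2L}X^2/n\ge X^2$.

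Condition on $W_n$. Then $X$ has mean $m=\frac12\sum_i\xi_i$ and variance $\frac n{4(n-1)}V$, where $V=\sum_i(\xi_i-2m/n)^2=1-4m^2/n$. So $\E X^2\ge m^2+V/4\ge1/4$. The mean of a convex function of a sample sum is at most as large without replacement as with replacement \cite[Theorem 4]{Hoe}. This gives $\E(X-m)^4\le\frac12V^2+\frac34V^2$, and so $\E X^4\le8m^4+10V^2\le160(\E X^2)^2$. By the Paley--Zygmund inequality, $X^2\ge\frac18$ with conditional probability at least $\frac1{640}$.

Thus \eqref{eq:out} forces $\PP(\|W_n\|>T_n)\to0$. Since $\|W_n\|\ge\max_{i<j}|w_{ij}|$, independence gives $n^2\PP(|x_{12}|>n^{2/\tau})\to0$ along even $n$. The tail is monotone, so (a) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\PP(\|W_n\|\le C)\to1$, then as above $n^2\PP(|x_{12}|>C\sqrt n)\to0$. This is the stated tail condition.

Conversely, assume this condition. Lee and Yin \cite[Theorem 1.2]{LY} proved that it implies the Tracy--Widom limit for the extreme eigenvalues when the diagonal is centered with finite variance. In particular $\|W_n\|\to2$ in probability; our diagonal does not affect this, because its norm tends to zero in probability. Condition (a) of Theorem \ref{thm:powers} holds for every $L$. So the vectors $\psi_{n,l}(v)$ have the required limiting sheets. (Define $\psi_{n,l}$ using the truncation at level $1$, which alters $W_n$ with vanishing probability under the present condition and so serves as $W'$ for all $L$.) By (b),
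\[
\langle\psi_{n,l}(u),\psi_{n,l'}(v)\rangle\to(\beta_{l+l'}-\beta_l\beta_{l'})\langle u,v\rangle
\]
in probability. By \eqref{eq:covG} and Lemma \ref{lem:qv}, this is the inner product of $d\Gamma_l(\cdot,u)/\sqrt{dx}$ and $d\Gamma_{l'}(\cdot,v)/\sqrt{dx}$. The error $\varepsilon_{n,l}(v)=(\alpha_{n,l}-\beta_l)v^{(n)}+\gamma_{n,l}(\int v^{(n)})\I_1$ is deterministic and tends to zero in norm.

Finally, \cite{Ban} discretizes an interval by rounding its endpoints. This makes no difference, since the sufficiency part of Theorem \ref{thm:powers} used only that $u^{(n)}$ and $v^{(n)}$ are uniformly bounded and converge in $L^2$.
\end{proof}

\end{document}
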